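# A Short Proof of the Equivalence Between Difference-in-Differences and Weighted Two-way Fixed Effects Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences (DiD) and two-way fixed effects (2FE) regression are two standard ways to estimate the effect of a binary treatment from panel data. Imai and Kim (2021) showed that their multi-period DiD estimator equals a weighted 2FE estimator in which some weights are negative. Their argument relies on a separate equivalence result for two-way matching estimators. We give a direct proof from one identity: reversing the sign of the weight on each control observation produces the DiD coefficients. This identity determines both the weighted means of the treatment and the derivative of the least squares objective. Like the original theorem, our result covers every balanced panel in which the DiD estimator is defined, and units may enter and leave treatment repeatedly. We also show that the original formula always contains a weighted mean with a zero denominator. We assign such treatment means the value 1/2, as the original calculation implicitly does, and allow such outcome means to be arbitrary.

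*Keywords:* covariate balance, difference-in-differences, negative weights, panel data, weighted least squares

## 1 Introduction

Regression with unit and time fixed effects is often described as a difference-in-differences (DiD) method. With two groups and two periods, the description is exact. For a balanced panel with an arbitrary pattern of binary treatment, Imai and Kim (2021, Theorem 1) show how to recover a multi-period DiD estimator from a *weighted* two-way fixed effects (2FE) regression in which some weights are negative. Their proof, the only earlier one that we know of, writes the regression coefficient as a ratio and transforms it through a chain of equalities. The chain rests on their Proposition 2, a result about a two-way matching estimator with mismatch corrections, which is proved in their supplement.

We prove the theorem directly from the definitions and under the same assumptions. The idea is to apply the DiD comparison to arrays other than the outcome. Applied to the indicator of a unit or a period, it gives the weighted means of the treatment. Applied to the regression residual, it gives the derivative of the objective. The proof needs no auxiliary estimator, no count of mismatches, and no calculation of the total weight of a unit, a period, or the panel. We also make explicit a convention for zero denominators, without which the weighted regression is undefined (Convention 1 and Proposition 1).

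Several ingredients have precedents. The calculation of Imai and Kim already reduces the demeaned treatment to $X_{it}-1/2$ and regroups a signed sum of outcomes into DiD comparisons. Our simplification is to do the regrouping first, for an arbitrary array, and to deduce everything else from it. Coefficients that sum to zero within every unit and period are used to remove fixed effects by de Chaisemartin and D'Haultfœuille (2020, proof of Theorem 1) and Arkhangelsky and Imbens (2022). In cross-sectional work, it is well known that linear adjustment for exactly balanced covariates leaves a weighting estimator unchanged (see, e.g., Zhao and Percival 2017, first proof of Theorem 1). We use the same principle, with signed weights and with unit and period indicators as the covariates. Other links between matching and weighted 2FE regression are developed by Imai, Kim, and Wang (2023) and Liu and Vazquez-Bare (2026). None of these results is assumed below.

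## 2 The Weighted Two-way Fixed Effects Estimator

For each unit $i=1,\dots,N$ and period $t=1,\dots,T$, we observe a treatment $X_{it}\in\{0,1\}$ and a real outcome $Y_{it}$. Given real weights $W_{it}$, the weighted unit, period, and overall means of an $N\times T$ array $Z$ are

$$
\overline Z^*_i=\frac{\sum_t W_{it}Z_{it}}{\sum_t W_{it}},\qquad
\overline Z^*_t=\frac{\sum_i W_{it}Z_{it}}{\sum_i W_{it}},\qquad
\overline Z^*=\frac{\sum_{i,t} W_{it}Z_{it}}{\sum_{i,t} W_{it}}. \tag{1}
$$

Write $\widetilde Z_{it}=Z_{it}-\overline Z^*_i-\overline Z^*_t+\overline Z^*$ for the demeaned array. The weighted 2FE estimator of Imai and Kim is

$$
\hat\beta_{\mathrm{WFE2}}=\operatorname*{argmin}_\beta\, Q(\beta),\qquad
Q(\beta)=\sum_{i,t}W_{it}\bigl(\widetilde Y_{it}-\beta\widetilde X_{it}\bigr)^2. \tag{2}
$$

Weights of both signs can cancel, so a denominator in Equation (1) may vanish.

**CONVENTION 1 (Zero Denominators).** *A weighted mean of $X$ whose denominator is zero is set to $1/2$. A weighted mean of $Y$ whose denominator is zero may be set to any real number.*

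This convention places no restriction on the data. It is implicit in the second equality of Imai and Kim's Appendix A, which replaces $\widetilde X_{it}$ by $(2X_{it}-1)/2$ for every observation. Section 3.3 explains why a convention is unavoidable.

We call an array *additive* if its entries have the form $a_i+b_t$. Whatever values the means take, $\widetilde Z-Z$ is additive.

## 3 The Difference-in-Differences Design

We first write the DiD estimator in terms of a linear function on arrays. We then state the equivalence and examine the weights.

### 3.1 The Multi-period Estimator

For $t\ge2$, let $C_t=\{j: X_{j,t-1}=X_{jt}=0\}$ be the set of comparison units, and let $n_t=|C_t|$. Call $(i,t)$ a *switch* if $t\ge 2$, $X_{i,t-1}=0$, $X_{it}=1$, and $n_t>0$. These are the observations with $D_{it}=1$ in Imai and Kim's notation. Let $\mathcal D$ be the set of switches, and let $m=|\mathcal D|$. The within-unit matched set, within-time matched set, and adjustment set of a switch $(i,t)$ are

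$$
\mathcal M_{it}=\{(i,t-1)\},\qquad
\mathcal N_{it}=C_t\times\{t\},\qquad
\mathcal A_{it}=C_t\times\{t-1\}.
$$

For any array $Z$, define the sum of its DiD comparisons,

$$
\Delta(Z)=\sum_{(i,t)\in\mathcal D}\Bigl\{(Z_{it}-Z_{i,t-1})-\frac1{n_t}\sum_{j\in C_t}(Z_{jt}-Z_{j,t-1})\Bigr\}. \tag{3}
$$

When $m\ge1$, the multi-period DiD estimator (Imai and Kim 2021, Equations (12) and (13)) is $\hat\tau=\Delta(Y)/m$.

### 3.2 Equivalence to the Weighted Two-way Fixed Effects Estimator

**THEOREM 1 (DiD as a Weighted 2FE Estimator; Imai and Kim 2021).** *Consider a balanced panel with a binary treatment and at least one switch. Define the weights by*

$$
W_{it}=\sum_{(i',t')\in\mathcal D}w^{i't'}_{it},\qquad
w^{i't'}_{it}=\begin{cases}
1&\text{if }(i,t)=(i',t'),\\
1/|\mathcal M_{i't'}|&\text{if }(i,t)\in\mathcal M_{i't'},\\
1/|\mathcal N_{i't'}|&\text{if }(i,t)\in\mathcal N_{i't'},\\
(2X_{it}-1)(2X_{i't'}-1)/|\mathcal A_{i't'}|&\text{if }(i,t)\in\mathcal A_{i't'},\\
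0&\text{otherwise.}
\end{cases}
$$

*Then, under Convention 1, $\hat\tau$ is the unique minimizer of $Q$. That is, $\hat\beta_{\mathrm{WFE2}}=\hat\tau$.*

Appendix A gives the proof. The original statement also requires the panel to contain both a treated and a control observation, which any switch guarantees.

The reason for the equivalence is that the treated and control observations receive the same total weight within each unit and each period. Demeaning therefore only subtracts $1/2$ from the treatment. The first-order condition for $\beta$ then says that the DiD comparisons of $Y-\beta X$ sum to zero, which happens exactly at $\beta=\hat\tau$. With negative weights, a stationary point need not be a minimum, but the proof settles this as well by showing that $Q'(\beta)=m(\beta-\hat\tau)$.

### 3.3 Negative Weights and Zero Denominators

Both negative weights and zero denominators occur in every panel to which the theorem applies. The following fact is not needed for the proof of Theorem 1.

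**PROPOSITION 1 (The Period Before the First Switch).** *In the setting of Theorem 1, let $s$ be the earliest period that contains a switch. Then $W_{j,s-1}<0$ for every $j\in C_s$, and $\sum_i W_{i,s-1}=0$.*

Appendix B gives the proof. The proposition shows that the means for period $s-1$ are never defined by Equation (1) alone, so every reading of the theorem needs a convention.

The choice matters for the treatment means. Take $N=T=2$, with $(1,2)$ as the only treated observation. Then $W_{11}=W_{12}=W_{22}=1$ and $W_{21}=-1$. Setting the undefined treatment means to zero would give $\widetilde X_{11}=\widetilde X_{22}=0$ and $\widetilde X_{12}=\widetilde X_{21}=1/2$. The coefficient of $\beta^2$ in $Q$ would be $1/4-1/4=0$, and $Q$ would have no unique minimizer. Convention 1 instead uses the value shared by all the treatment means that are defined.

## 4 Concluding Remarks

We have derived the equivalence theorem of Imai and Kim from one identity between the regression weights and the DiD coefficients. The particular form of the DiD comparisons enters only in the first step of the proof.

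The argument therefore applies to other linear estimators with a binary treatment. Let $L(Z)=\sum_{i,t}c_{it}Z_{it}$, where the coefficients sum to zero within every unit and every period, and suppose that $L(X)>0$. Put $W_{it}=(2X_{it}-1)c_{it}$. Since $(2X_{it}-1)^2=1$, Equation (A1) below holds with $L$ in place of $\Delta$. Under Convention 1, the remaining two steps show that $L(Y)/L(X)$ is the unique minimizer of $Q$. A representation as a 2FE regression with signed weights is thus shared by all such estimators, whatever comparisons they make.

## Appendix A. Proof of Theorem 1

*Step 1: the identity.* Fix a switch $(i',t')$ and write $n=n_{t'}$. The table lists every observation to which this switch gives a nonzero weight.

| Observation $(i,t)$ | $X_{it}$ | $w^{i't'}_{it}$ | $(2X_{it}-1)\,w^{i't'}_{it}$ |
|---|:-:|:-:|:-:|
| $(i',t')$ | $1$ | $1$ | $1$ |
| $(i',t'-1)$ | $0$ | $1$ | $-1$ |
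| $(j,t')$, $j\in C_{t'}$ | $0$ | $1/n$ | $-1/n$ |
| $(j,t'-1)$, $j\in C_{t'}$ | $0$ | $-1/n$ | $1/n$ |

The last column contains the coefficients of this switch's term in Equation (3). Summing over switches gives, for every array $Z$,

$$
\sum_{i,t}W_{it}(2X_{it}-1)Z_{it}=\Delta(Z). \tag{A1}
$$

Each term in braces in Equation (3) equals $1$ when $Z=X$, and equals $0$ when $Z$ is additive. Hence $\Delta(X)=m$, and $\Delta$ vanishes on additive arrays.

*Step 2: apply it to indicators.* Let $B$ be the set of observations of one unit, of one period, or of the whole panel. The indicator of $B$ is additive, so Equation (A1) gives $2\sum_B W_{it}X_{it}=\sum_B W_{it}$. Every weighted mean of $X$ with a nonzero denominator is therefore $1/2$, and the others are $1/2$ by Convention 1. Thus $2\widetilde X_{it}=2X_{it}-1$.

*Step 3: apply it to the residual.* The array $\widetilde Y-\beta\widetilde X$ differs from $Y-\beta X$ by an additive array. By Step 2 and Equation (A1),

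$$
Q'(\beta)=-\sum_{i,t}W_{it}(2X_{it}-1)\bigl(\widetilde Y_{it}-\beta\widetilde X_{it}\bigr)
=-\Delta(Y-\beta X)=m(\beta-\hat\tau).
$$

Since $m>0$, the unique minimizer of $Q$ is $\hat\tau$. $\square$

## Appendix B. Proof of Proposition 1

A switch gives weight only to its own period and the preceding one. No switch occurs before period $s$, so all the weight in period $s-1$ comes from the switches in period $s$. In period $s-1$, each of these gives $1$ to its own unit, which lies outside $C_s$, and $-1/n_s$ to each of the $n_s$ units in $C_s$. The units in $C_s$ therefore have negative weights in that period, and the weights of the period sum to zero. $\square$

## References

Arkhangelsky, D., and G. W. Imbens. 2022. "Doubly Robust Identification for Causal Panel Data Models." *The Econometrics Journal* 25(3):649–674. arXiv:1909.09412.

de Chaisemartin, C., and X. D'Haultfœuille. 2020. "Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects." *American Economic Review* 110(9):2964–2996. arXiv:1803.08807.

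Imai, K., and I. S. Kim. 2021. "On the Use of Two-Way Fixed Effects Regression Models for Causal Inference with Panel Data." *Political Analysis* 29(3):405–415.

Imai, K., I. S. Kim, and E. H. Wang. 2023. "Matching Methods for Causal Inference with Time-Series Cross-Sectional Data." *American Journal of Political Science* 67(3):587–605.

Liu, Y., and G. Vazquez-Bare. 2026. "Post-Matching Two-Way Fixed Effects Estimation." arXiv:2602.13453.

Zhao, Q., and D. Percival. 2017. "Entropy Balancing Is Doubly Robust." *Journal of Causal Inference* 5(1). arXiv:1501.03571.
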